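# Optimal diagonal weights in the generalized Arnoldi method for PageRank on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Arnoldi method computes PageRank by restarted Krylov cycles in a diagonally weighted inner product. Meng, Dong and Feng combined it with a multi-step splitting iteration and asked for the best weights and parameters. We study how far these choices can go on undirected graphs, in exact arithmetic.

For almost every starting vector and every $N$ before termination, there are positive diagonal weights with which $N$ least-squares cycles of dimension two end exactly at the $N$-th iterate of unrestarted GMRES in the degree-weighted norm. In the original singular-vector form, such cycles come within any factor above $\sqrt2$ of the conjugate gradient residual. Thus order $(1-\alpha)^{-1/2}$ cycles suffice, up to logarithms, where $\alpha$ is the damping factor. This is an existence result, since the weights use data from the unrestarted process.

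In contrast, suppose the schedule is fixed and uses either thick restarts or weights that depend continuously on the normalized moduli of the current residual. Then the worst-case speedup over the power method is at most a constant $c_d\le 4d+1$, where $d$ is the polynomial degree of one Arnoldi phase. This constant is sharp as $\alpha\to1$.

**AMS classification:** 65F15, 65F10.

## 1 Introduction

PageRank ranks the pages of a network by the stationary vector $\pi$ of the Google matrix

$$G=\alpha P+(1-\alpha)ve^T,\qquad G\pi=\pi,\qquad e^T\pi=1 .$$

Here $P$ is column stochastic, $v$ is a positive probability vector, $e$ is the vector of ones, and $0<\alpha<1$. The power method has worst-case convergence factor $\alpha$, so it is slow for $\alpha$ near 1.

Many alternatives have been proposed. Gleich et al. [2] introduced the inner-outer iteration, and Golub and Greif [3] a restarted Arnoldi-type method. Wu and Wei [4] alternated power steps with thick restarted Arnoldi cycles. Yin et al. [5] ran the method of [3] in an inner product weighted by the current residual, which gives the generalized Arnoldi (GArnoldi) method. Meng, Dong and Feng [1] coupled both kinds of Arnoldi cycle to a multi-step splitting iteration (MIIO). They left open the optimal weight matrix and the optimal splitting parameters.

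Residual weights go back to Essai's weighted GMRES [6], which was examined by Güttel and Pestana [7] and by Embree et al. [8]. The latter explain the benefit when eigenvectors are localized, and give examples where weighting hurts. We know of no earlier result identifying the best convergence that diagonal weights can produce.

This paper gives two limits for the methods of [1].

- **What weights can achieve.** On an undirected graph and for almost every start, raising one diagonal weight per cycle removes the whole cost of restarting from least-squares cycles of dimension two. Raising two weights nearly does so for the original GArnoldi cycle (Theorem 1). No localization is needed.
- **What fixed rules cannot achieve.** With fixed parameters and any continuous rule based on residual moduli, the worst-case cost remains at least of order $1/(1-\alpha)$. The same holds for thick restarts. The best possible speedup is determined by the constant in Markov's inequality for the Laguerre weight (Theorems 2 and 3).

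Several ingredients are known. Ben-Tal and Teboulle [9] showed that diagonally weighted least-squares solutions are averages of interpolating ones. Our Lemma 1 is a projective form of Collatz's inclusion theorem [10], applied to quadrature nodes in place of eigenvalues. Nachtigal et al. [11] applied a GMRES polynomial one root at a time, and Gonzaga [12] used Chebyshev step lengths in adaptively chosen orders. The new point is that the roots can be ordered so that each step is a diagonally weighted minimization.

For one unweighted GMRES cycle on a normal matrix, the worst case equals a polynomial min-max value [13]. Upper bounds for related alternating schemes appear in [14]. Theorem 2 treats arbitrarily many cycles whose inner products change with the residual.

Section 2 recalls the methods. Section 3 gives the construction and the bounds, Section 4 two examples, and Section 5 the remaining questions.

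## 2 Preliminaries

### 2.1 Residuals and the MIIO iteration

All iterates are scaled to have sum one. (Algorithms 5 and 6 of [1] print a 2-norm scaling, which does not preserve the fixed point of their affine steps.) Accuracy is measured relative to the initial residual.

Put $A=I-\alpha P$ and $H=\{r:e^Tr=0\}$. The residual of $x$ is

$$r=(G-I)x=A(\pi-x)\in H,$$

and $G-I=-A$ on $H$. Let $\mathcal P_N$ be the set of real polynomials $q$ of degree at most $N$ with $q(0)=1$. The vectors of sum one in the Krylov space $\mathcal K_{N+1}(G,x)$ have exactly the residuals $q(A)r$ with $q\in\mathcal P_N$.

An MIIO *sweep* [1, Algorithm 4] makes $m_1$ power steps and forms $f=(\alpha-\beta)Px+(1-\alpha)v$, where $0<\beta<\alpha$. It then makes $\ell\ge m_2+1$ inner steps $x\leftarrow f+\beta Px$. For small residuals the inner stopping test passes at once, so $\ell=m_2+1$.

The inner increments are $r,\beta Pr,(\beta P)^2r,\dots$. A sweep therefore multiplies the residual by $\varphi(\alpha P)$, where $b=\beta/\alpha$ and

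$$\varphi(z)=z^{m_1}\Big[(1-b)\sum_{j=1}^{\ell-1}b^{j-1}z^j+b^{\ell-1}z^\ell\Big]. \tag{1}$$

The coefficients of $\varphi$ are nonnegative and sum to one, so $\varphi(\alpha)\ge\alpha^{m_1+\ell}$. The much smaller factor stated in [1, Theorem 1] comes from treating $f$ as independent of the iterate, and we do not use it.

### 2.2 The generalized and thick restarted Arnoldi methods

Let $W$ be a positive diagonal matrix, called $\widetilde G$ in [1], and let $\|y\|_W^2=y^TWy$. A *GArnoldi cycle* of dimension $m$ [1, Algorithm 3] replaces $x$ by a minimizer of

$$\|(G-I)y\|_W\,/\,\|y\|_W,\qquad 0\ne y\in\mathcal K_m(G,x). \tag{2}$$

A *least-squares cycle* instead minimizes the numerator subject to $e^Ty=1$. This is weighted GMRES$(m-1)$. Scaling $W$ affects neither cycle. In [1] the first cycle of a phase has $W=I$, and later cycles have $W=\operatorname{diag}(|r|/\|r\|_1)$.

We need thick restarting only for symmetric $G$ with positive spectrum. Let $\theta_1>\dots>\theta_m$ be the Ritz values on $\mathcal K_m(G,x)$. Retaining $p<m$ Ritz vectors is equivalent to restarting from $\prod_{i>p}(G-\theta_iI)x$. The leading Ritz vector is a multiple of $\prod_{i>1}(G-\theta_iI)x$. See [15].

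### 2.3 Unrestarted methods on undirected graphs

Call $P$ *undirected* if $P=BD^{-1}$, where $B$ is symmetric and nonnegative and $D=\operatorname{diag}(Be)$ is invertible. Then $A$ is self-adjoint for $\langle x,y\rangle=x^TD^{-1}y$, with spectrum in $[1-\alpha,1+\alpha]$. Angles and the norm $\|\cdot\|$ refer to this inner product.

Let $g$ be the number of distinct eigenvalues of $A$ on $H$. Suppose $r_0\in H$ has a nonzero component in each eigenspace, and let $1\le N\le g$. Among the residuals $q(A)r_0$ with $q\in\mathcal P_N$, the GMRES residual $r_N^{\rm MR}$ minimizes $\|r\|$. The conjugate gradient residual $r_N^{\rm CG}$ minimizes $\langle r,A^{-1}r\rangle$.

Each minimizing polynomial is an orthogonal polynomial with simple positive roots $\xi_1<\dots<\xi_N$, which we call its *nodes*. Gauss and Gauss–Radau quadrature [16] give

$$\langle r_0,f(A)r_0\rangle=\omega_0f(0)+\sum_{j=1}^N\omega_jf(\xi_j),\qquad \omega_1,\dots,\omega_N>0. \tag{3}$$

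For the CG nodes, $\omega_0=0$ and (3) holds when $\deg f\le2N-1$. For the MR nodes, $\omega_0=\|r_N^{\rm MR}\|^2$ and (3) holds when $\deg f\le2N$.

For $S\subseteq\{1,\dots,N\}$ put

$$q_S(t)=\prod_{j\in S}(1-t/\xi_j),\qquad r_S=q_S(A)r_0,\qquad x_S=\pi-A^{-1}r_S .$$

Applying (3) to $q_S^2f$ gives

$$\langle r_S,f(A)r_S\rangle=\omega_0f(0)+\sum_{j\notin S}\omega_jq_S(\xi_j)^2f(\xi_j)\qquad(\deg f\le2). \tag{4}$$

This holds for $|S|\le N-2$ with the CG nodes and for $|S|\le N-1$ with the MR nodes.

## 3 Main Results

### 3.1 Optimal weights for cycles of dimension two

A cycle of dimension two moves from $x$ to some $x+tr$, whose residual is $r-ta$ with $a=Ar$. Call page $k$ *active* if $(r_k,a_k)\ne(0,0)$, and put $t_k=r_k/a_k$ when $a_k\neq0$. We first give the construction, and then prove that it does not get stuck.

> **Algorithm 1.** Weights for $N$ least-squares cycles.
>
> Compute the $N$ MR nodes of $r_0$ and set $r=r_0$. Repeat $N$ times:
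>
> 1. Put $a=Ar$ and take any positive diagonal matrix $W_0$.
> 2. Choose an unused node $\xi$ with $\min_kt_k<1/\xi<\max_kt_k$.
> 3. Put $r^+=r-a/\xi$ and $\sigma=a^TW_0r^+$. Choose $k$ with $a_kr_k^+\ne0$ and $\sigma a_kr_k^+\le0$.
> 4. Run the cycle with $W=W_0+|\sigma/(a_kr_k^+)|\,e_ke_k^T$.

Since $a_kr_k^+=a_k^2(t_k-1/\xi)$ takes both signs, step 3 is possible whenever step 2 is. Then $a^TWr^+=0$, so the cycle produces $r^+$.

To justify step 2, suppose that $\Pi=\operatorname{span}\{r,a\}$ is a plane. Its lines through the origin form a circle of length $180^\circ$. Each active page $k$ defines a *page line* $\{z\in\Pi:z_k=0\}$, and at least two page lines are distinct. The closed arcs between consecutive page lines are called *cells*. The *line of a number* $\xi$ is the span of $a-\xi r$.

**Lemma 1.** *Suppose $\langle r,f(A)r\rangle=\sum_{j\in J}\gamma_jf(\xi_j)$ whenever $\deg f\le2$, where $\gamma_j>0$, the $\xi_j$ are distinct, and $|J|\ge2$. Then $\Pi$ is a plane, and every cell has length at most $90^\circ$. If $|J|=2$, the lines of the two $\xi_j$ are orthogonal. If $|J|\ge3$, no closed arc of length $90^\circ$ contains the lines of all the $\xi_j$.*

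*Proof.* For $z=f(A)r$ with $\deg f\le1$ we have $\|z\|^2=\sum_j\gamma_jf(\xi_j)^2$. This is positive unless $f=0$, so $\Pi$ is a plane.

No coordinate changes sign within a sector bounded by consecutive page lines. The inner product is diagonal, so any two vectors in such a sector have nonnegative inner product. This bounds the cells.

Let $\psi_j$ be the angle of the line of $\xi_j$. This line is the kernel of the functional $z\mapsto f(\xi_j)$. Evaluating $\|z\|^2$ on unit vectors gives

$$\sum_j\gamma_j'\sin^2(\psi-\psi_j)=1\qquad\text{for all }\psi,$$

with $\gamma'_j>0$. Hence $\sum_j\gamma_j'(\cos2\psi_j,\sin2\psi_j)=0$. Two unit vectors satisfying such a relation are opposite. Three or more distinct ones cannot lie in a closed half-plane, since all would have to lie on its boundary. ∎

**Lemma 2.** *Let $P$ be undirected. For almost every $r_0\in H$, the following holds for all $N\le g$, both kinds of nodes, and all $S$. With $x=x_S$, $r=r_S$ and $a=Ar$,*

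$$a_k\ne0\ \text{ and }\ x_ka_k+r_k^2\ne0\qquad\text{for every active }k, \tag{5}$$

$$|x_ia_j+r_ir_j|\ne|x_ja_i+r_ir_j|\qquad\text{whenever }r_ia_j\ne r_ja_i. \tag{6}$$

*Proof.* There are finitely many choices, so fix $N$, $S$ and the kind of nodes.

If $N<g$, let $U$ be the set of $r_0\in H$ with at least $N$ nonzero eigenspace components. Its complement is a finite union of subspaces of codimension at least two, so $U$ is open and connected. The ordered nodes are defined and analytic on $U$, being simple roots of a polynomial with analytic coefficients. If $N=g$, the nodes are the eigenvalues, and we take $U=H$.

The nodes do not change when $r_0$ is scaled or one of its eigenspace components is negated. Suppose a linear functional $F$ satisfies $F(a)\equiv0$ on $U$. Negating components shows that $F$ annihilates each eigenspace component of $a$. Hence also $F(r)\equiv0$.

Now consider the analytic functions

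$$a_k,\qquad x_ka_k+r_k^2,\qquad x_ia_j+r_ir_j\mp(x_ja_i+r_ir_j).$$

Each is $F(a)$ plus a term homogeneous of degree two in $r_0$. Here $F(z)$ is $z_k$, $\pi_kz_k$ and $\pi_iz_j\mp\pi_jz_i$, respectively. Each function is either nonzero almost everywhere or identically zero. In the second case, scaling gives $F(a)\equiv0$, so $F(r)\equiv0$. Since $\pi>0$, this means that $k$ is inactive, or that $r_ia_j=r_ja_i$. ∎

The next lemma treats the singular-vector problem (2).

**Lemma 3.** *Let $W_0$ be positive diagonal, and consider a GArnoldi cycle of dimension two from $x$.*

*(i) Suppose page $k$ satisfies both inequalities in (5). For $W=\delta W_0+e_ke_k^T$ and small $\delta>0$, the minimizing line of (2) is unique. It tends to the span of $x+t_kr$ as $\delta\to0$.*

*(ii) Suppose (5), (6) and the hypothesis of Lemma 1 hold, and let $90^\circ<\vartheta<180^\circ$. Every line of $\Pi$ outside some closed arc of length $\vartheta$ is the image under $G-I$ of the unique minimizing line for some $W$. This $W$ arises from $W_0$ by raising at most two entries.*

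*Proof.* On $\operatorname{span}\{x,r\}$ define the functionals $X_k(y)=y_k$ and $R_k(y)=((G-I)y)_k$. In the basis $x,r$ they are the rows $(x_k,r_k)$ and $(r_k,-a_k)$. The square of (2) is the quotient of the binary quadratic forms $\sum w_kR_k^2$ and $\sum w_kX_k^2$. If $W$ is positive and these forms are linearly independent, the minimizing line is unique and depends continuously on $W$.

(i) By (5), $R_k$ and $X_k$ are independent. So the two forms are independent at $\delta=0$, and hence for small $\delta$. At $x+t_kr$ we have $R_k=0$ and $X_k\ne0$, so the minimum of the squared quotient is $O(\delta)$. A minimizer of unit length therefore has $R_k^2=O(\delta)$, which proves (i).

(ii) For active pages $i,j$ with distinct page lines, consider the segment

$$W=\delta W_0+(1-s)e_ie_i^T+se_je_j^T,\qquad0\le s\le1 .$$

We claim that the two forms are independent along this segment when $\delta=0$. The endpoints were treated in (i).

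Let $0<s<1$, and let $X$ and $R$ be the $2\times2$ matrices with rows $X_i,X_j$ and $R_i,R_j$. The matrix $R$ is invertible. If the forms were dependent, $XR^{-1}$ would be diagonally similar to a multiple of an orthogonal matrix. Its two diagonal entries would then have equal modulus. These entries are

$$-\frac{x_ia_j+r_ir_j}{\det R}\qquad\text{and}\qquad\frac{x_ja_i+r_ir_j}{\det R},$$

so (6) proves the claim.

By compactness, independence persists on all these segments for small $\delta>0$. Their union is connected, so the resulting residual lines form an arc or the whole circle. By (i), this set passes within $o(1)$ of every page line. By Lemma 1, its complement is then empty or an arc of length at most $90^\circ+o(1)$. Dividing $W$ by $\delta$ gives the stated form of the weights. ∎

**Theorem 1.** *Let $P$ be undirected. For almost every starting vector of sum one, the following holds.*

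*(a) For each $1\le N<g$, there are positive diagonal weights with which $N$ least-squares cycles of dimension two end with the residual $r_N^{\rm MR}$.*

*(b) For each $1\le N\le g$ and $\delta>0$, there are positive diagonal weights with which $N$ GArnoldi cycles of dimension two have unique minimizers of sum one and end with*

$$\|r_N\|\le\sqrt2\,\|r_N^{\rm CG}\|+\delta .$$

*In each cycle, the weight can be obtained from any prescribed positive diagonal matrix by raising at most one entry in (a), and at most two in (b).*

*Proof.* Take $r_0$ as in Lemma 2, with all eigenspace components nonzero.

(a) Suppose the current residual is $r_S$ with $|S|<N$. Since $N<g$, we have $\omega_0>0$. By (4), Lemma 1 applies to the unused MR nodes together with $0$.

The line of $0$ is spanned by $a$. By (5) it is not a page line, so it lies in the interior of a cell $C$. The lines outside $C$ are exactly those spanned by $r-ta$ with $\min t_k<t<\max t_k$.

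If at least two nodes are unused, Lemma 1 puts the line of one of them outside $C$. If only one is unused, its line is orthogonal to an interior line of $C$, so it too lies outside $C$. Thus step 2 of Algorithm 1 is always possible. After $N$ cycles every node has been used once, and the residual is $r_N^{\rm MR}$.

(b) Use the CG nodes. While at least three are unused, (4) and Lemma 1 show that the shortest arc containing their lines is longer than $90^\circ$. By Lemma 3(ii), a cycle can apply one of them exactly.

When two are unused, their lines are orthogonal. Letting $\vartheta\downarrow90^\circ$ in Lemma 3(ii), a cycle can apply one of them with arbitrarily small error. Hence $N-1$ cycles bring us arbitrarily close to some $x_S$ with $|S|=N-1$.

Put $r=r_S$ and $a=Ar$, and let $r^*=r-t^*a$ have minimal norm. Then $\|r^*\|\le\|r_N^{\rm CG}\|$, and

$$\|r-t_ka\|^2=\|r^*\|^2+(t_k-t^*)^2\|a\|^2 .$$

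Average over the active pages with probabilities $a_k^2/(D_{kk}\|a\|^2)$, as in volume sampling [17]. Since $a_k(t_k-t^*)=r_k^*$, the last term has mean at most $\|r^*\|^2$. So some active page $k$ has $\|r-t_ka\|\le\sqrt2\,\|r_N^{\rm CG}\|$.

For this page, (5) persists near $x_S$ and $t_k$ varies continuously. Lemma 3(i) supplies the last cycle. ∎

**Remark 1.** Part (a) cannot be improved, since no vector of sum one in $\mathcal K_{N+1}(G,x_0)$ has a smaller residual. Its proof needs only the first condition in (5). With $H=\mathbb R^n$, it applies to weighted GMRES(1) on any symmetric positive definite system, for almost every initial residual.

**Remark 2.** Put $\kappa=(1+\alpha)/(1-\alpha)$. The classical CG estimate gives

$$\|r_N^{\rm CG}\|\le2\sqrt\kappa\,\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\|r_0\|,\qquad r_g^{\rm CG}=0 .$$

By part (b), Algorithm 3 of [1] with $m=2$ and suitable weights reduces the residual by a factor $\tau\le1/2$ in $O(\sqrt\kappa\log(\kappa/\tau))$ cycles. This bound does not depend on the size of the graph. Finding the nodes takes a Lanczos run of the same length, and we do not bound the condition numbers of the weights.

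### 3.2 A lower bound for Arnoldi-MIIO and GArnoldi-MIIO

A *residual rule* sets $W=\operatorname{diag}w(|r|/\|r\|_1)$. Here $w$ is any continuous map from the probability simplex to $[0,\infty)^n$ such that $w_i(u)>0$ whenever $u_i>0$. The identity weight and the weights of [5, 6] are examples.

A *stationary hybrid* repeats a fixed *period*. The period starts with an Arnoldi phase of one of two types.

- **Type A:** $\nu$ GArnoldi cycles of dimension $m\ge2$, each with its own residual rule. The degree of the phase is $d=\nu(m-1)$.
- **Type B:** $\nu$ thick restarted cycles of dimension $m$ that retain $p$ vectors, followed by extraction of the leading Ritz vector. The degree is $d=(\nu-1)(m-p)+m-1$.

The period ends with a fixed sequence of sweeps and power steps, which uses $k$ matrix-vector products. A period thus costs at least $k+d$ products. All parameters and rules may depend on $\alpha$.

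By Chebyshev's alternation theorem, there are a polynomial $T$ of degree $d$ and points $\eta_0<\dots<\eta_d$ in $[0,\infty)$ such that

$$|e^{-y}T(y)|\le1\quad(y\ge0),\qquad e^{-\eta_j}T(\eta_j)=(-1)^j .$$

The derivative of $e^{-y}T(y)$ has at most $d$ zeros, so $\eta_0=0$. Define

$$c_d=1-T'(0).$$

The number $c_d-1$ is the best constant $C$ in the inequality $\sup_{y\ge0}e^{-y}|f'(y)|\le C\sup_{y\ge0}e^{-y}|f(y)|$ for $\deg f\le d$. Sklyarov [18] proved that this constant is at most $4d$ and is asymptotic to $4d$. Hence $c_d\le4d+1$ and $c_d\sim4d$.

**Lemma 4.** *Let $L\ge k+d$ and $\zeta_j=\alpha e^{-\eta_j/L}$. Let $\phi$ have degree at most $k$ and nonnegative coefficients summing to one. If $\deg q\le d$ and $q(1)=1$, then*

$$E:=\max_j|q(\zeta_j)\phi(\zeta_j)|\ge\alpha^{c_dL}.$$

*Proof.* Put $h=\log(1/\alpha)$ and $y_j=h+\eta_j/L$, so that $\zeta_j=e^{-y_j}$. Since $\phi(\zeta_j)\ge\zeta_j^k$, we have $|q(\zeta_j)|\le Ee^{ky_j}$. For $i\ne j$,

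$$\frac{1-\zeta_i}{|\zeta_j-\zeta_i|}
=\frac{y_i}{|y_i-y_j|}\cdot\frac{\int_0^1e^{-sy_i}\,ds}{\int_0^1e^{-sy_i-(1-s)y_j}\,ds}
\le e^{y_j}\,\frac{Lh+\eta_i}{|\eta_i-\eta_j|}.$$

Lagrange interpolation, first for $q$ and then for $T$, gives

$$1=q(1)\le E\sum_je^{Lh+\eta_j}\prod_{i\ne j}\frac{Lh+\eta_i}{|\eta_i-\eta_j|}=E\,e^{Lh}\,T(-Lh).$$

All roots of $T$ are positive and $T(0)=1$. Therefore $T(-Lh)\le e^{(c_d-1)Lh}$. ∎

Let $P_L$ be the symmetric stochastic matrix of order $2d+2$ with diagonal blocks

$$\frac12\begin{pmatrix}1+z_j&1-z_j\\1-z_j&1+z_j\end{pmatrix},\qquad z_j=e^{-\eta_j/L},\quad j=0,\dots,d .$$

Take $v$ uniform. Then $G$ is symmetric and $\pi=v$.

**Theorem 2.** *Apply any stationary hybrid to $P_L$, where $L\ge k+d$. For every $M$, every neighborhood of $\pi$ contains a nonempty open set of starting vectors of sum one whose residuals after $i$ periods satisfy*

$$\|r^{(i)}\|_2>\tfrac12\,\alpha^{c_dLi}\,\|r^{(0)}\|_2,\qquad i=0,\dots,M .$$

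*In particular, for $L=k+d$, the periods needed to reduce the residual by a factor $\tau$ cost, in the worst case, at least*

$$\frac{\log(1/(2\tau))}{c_d\log(1/\alpha)}$$

*matrix-vector products.*

*Proof.* Let $u_j$ equal $(1,-1)^T$ on block $j$ and zero elsewhere. Then $Au_j=\lambda_ju_j$ with $\lambda_j=1-\alpha z_j$. Identify $c\in\mathbb R^{d+1}$ with $\sum c_ju_j$, and start from $x=\pi-sA^{-1}c$, whose residual is $sc$. All later residuals lie in the span of the $u_j$.

*Step 1: the limit $s\to0$.* Suppose $c$ has at least $m$ nonzero entries. The Krylov space has the basis $x,c,Ac,\dots,A^{m-2}c$, which stays independent as $x\to\pi$. For type A, the form $\|\cdot\|_W^2$ is positive definite on the limiting space, because the weights are positive on the support of $c$.

For type A, the limiting quotient (2) vanishes only on the span of $\pi$. So for small $s$ the minimizer is unique, and it tends to $\pi$. The denominator of (2) then tends to $\|\pi\|_W$, both at this minimizer and at the least-squares solution. Hence the new residual, divided by $s$, tends to $q(A)c$, where $q\in\mathcal P_{m-1}$ minimizes $\|q(A)c\|_W$.

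For type B, note that $\pi$ is orthogonal to every $u_j$. The Ritz values therefore tend to the distinct numbers $1$ and $1-\xi_i$, where the $\xi_i$ are the $m-1$ CG nodes of $c$. In the limit, a restart multiplies $c$ by the factors $I-A/\xi_i$ for the $m-p$ largest nodes. The final extraction uses all $m-1$ nodes, so it minimizes $\sum_j\lambda_j^{-1}q(\lambda_j)^2c_j^2$ over $\mathcal P_{m-1}$.

In both cases the convergence is locally uniform in $c$. Each limiting polynomial depends continuously on $|c|/\|c\|_1$. Its roots lie in $[\lambda_0,\lambda_d]$, so it is bounded there independently of $c$.

Call $c$ *regular* if the input to each limiting step of the Arnoldi phase has at least $m$ nonzero entries. For regular $c$, let $\Phi(c)$ be the limiting result of one period. Otherwise put $\Phi(c)=0$. The map $\Phi$ is homogeneous and commutes with sign changes of the entries.

*Step 2: $\Phi$ is continuous.* This is clear on the open set of regular vectors. Let regular vectors tend to an irregular one. The inputs to its first deficient step then tend to a vector $c'$ with at most $m-1$ nonzero entries. All polynomials involved are bounded, so the entries outside the support of $c'$ tend to zero from this step on. If $c'=0$ we are done.

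Otherwise, compare with a polynomial in $\mathcal P_{m-1}$ that vanishes at every $\lambda_j$ with $c'_j\ne0$. For type A, the weights on the support of $c'$ stay bounded below, so the output of this step tends to zero. For type B, the same comparison applies to the final extraction. In both cases $\Phi\to0$.

*Step 3: an invariant direction.* We use the standard perturbation argument of nonlinear Perron–Frobenius theory. For $\delta>0$, apply Brouwer's theorem on the probability simplex to the normalization of $c\mapsto|\Phi(c)|+\delta e$. This gives $c>0$ and $\rho_\delta>0$ with

$$|\Phi(c)|+\delta e=\rho_\delta\,c .$$

The steps before the last one have total degree $d-m+1$, so they leave at least $m$ of the $d+1$ entries nonzero. Thus $c$ is regular. By (1), $\Phi(c)_j=q(\zeta_j)\phi(\zeta_j)c_j$ with $q$ and $\phi$ as in Lemma 4. Hence $\rho_\delta\ge\alpha^{c_dL}$.

Letting $\delta\to0$ along a subsequence gives a probability vector $c$ with

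$$|\Phi(c)|=\rho c,\qquad\rho\ge\alpha^{c_dL}.$$

All iterates $\Phi^i(c)$ are regular, and $|\Phi^i(c)|=\rho^ic$. By Step 1, the stated inequalities hold for all small $s>0$.

Along these $M$ periods the Krylov spaces have full dimension, and the relevant singular values and Ritz values are simple. The iterates are therefore continuous in the starting vector, and the strict inequalities persist on an open set. ∎

**Remark 3.** The switching test of [1] does not avoid this bound. It ends the splitting phase once `maxit` passes have had residual ratio above $\alpha_1=\alpha-0.1$.

Fix $m,p,\nu,m_1,m_2$ and `maxit`. On $P_L$ and near $\pi$, every sweep has ratio at least $(\alpha e^{-\eta_d/L})^{m_1+m_2+1}$. This exceeds $0.9$ for a fixed large $L$ and all $\alpha$ near 1. Each splitting phase then consists of exactly `maxit` sweeps, each followed by a power step.

So Theorem 2 applies to Arnoldi-MIIO and GArnoldi-MIIO, with the conventions of Section 2. Both need $\Omega(\log(1/\tau)/(1-\alpha))$ products in the worst case.

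### 3.3 Sharpness of the constant

The bound is approached with the identity weight, large $m_1$ and many sweeps.

**Theorem 3.** *Fix $d,m_2\ge1$ and $\delta>0$, and take $\beta=\alpha/2$. For all large $m_1$, and all $\alpha$ close enough to 1 in terms of $m_1$, there is an integer $K$ with the following property. Alternate $K$ sweeps, which use $k$ products, with one GArnoldi cycle having $m=d+1$ and $W=I$. For every symmetric $P$ and all iterates near enough to $\pi$, the residual 2-norm shrinks from the end of one cycle to the end of the next by a factor at most $\alpha^{(c_d-\delta)(k+m)}$.*

*Proof.* Put $\epsilon=1-\alpha$, $n_0=\deg\varphi=m_1+m_2+1$ and $\mu=\varphi'(1)\ge m_1$. The polynomial $\varphi$ does not depend on $\alpha$, and two consecutive coefficients are positive. Hence $|\varphi(1-t)|\le e^{-\gamma t}$ on $[0,2]$ for some $\gamma>0$.

Fix $u>0$, put $K=\lceil u/(\mu\epsilon)\rceil$, and define

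$$q(t)=\frac{T(K\mu(t-\epsilon))}{T(-K\mu\epsilon)}\in\mathcal P_d .$$

In the variable $y=K\mu t$, the function $q(t)\varphi(1-t)^K$ tends to $e^{-y}T(y-u)/T(-u)$ as $\epsilon\to0$. The convergence is uniform on bounded sets, and the exponential bound controls large $y$. Therefore

$$\limsup_{\epsilon\to0}\ \max_{\epsilon\le t\le2}|q(t)\varphi(1-t)^K|\le\frac{e^{-u}}{T(-u)}=e^{-c_du+O(u^2)} .$$

This maximum bounds the factor achieved by the sweeps followed by a least-squares cycle. As the iterate tends to $\pi$, so do the minimizer of (2) and the least-squares solution. The GArnoldi residual is thus at most $1+o(1)$ times the least-squares residual.

Finally, $(k+m)\log(1/\alpha)\to un_0/\mu$, and $n_0/\mu\to1$ as $m_1\to\infty$. Taking $u$ small and $m_1$ large proves the claim. ∎

## 4 Examples

**Example 1 (weights that give termination).** Take the undirected cycle on eight pages, and write $(r_1,r_2,r_3)$ for the residual $(0,r_1,r_2,r_3,0,-r_3,-r_2,-r_1)$. On such vectors $A$ acts as $\operatorname{tridiag}(-\alpha/2,\,1,\,-\alpha/2)$. Start from a multiple of $(1,0,0)$ and give mirror pages equal weights. Three least-squares cycles of dimension two reach $\pi$:

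| Cycle | Weights | Node | New residual, up to scale |
|---|---|---|---|
| 1 | $(1,\ 2\sqrt2/\alpha,\ 1)$ | $1+\alpha/\sqrt2$ | $(\sqrt2,1,0)$ |
| 2 | $(1,\ 1,\ 4\sqrt2/\alpha-3)$ | $1$ | $(1,\sqrt2,1)$ |
| 3 | $(1,1,1)$ | $1-\alpha/\sqrt2$ | $0$ |

Each row can be checked from $a^TWr^+=0$.

**Example 2 (Theorem 1 fails for directed graphs).** Let $P$ be the cyclic shift on $n\ge5$ pages, let $\theta=360^\circ/n$, and take $\alpha=\cos\theta$. The eigenvalue $\lambda=1-\alpha(\cos\theta+\mathrm i\sin\theta)$ of $A$ satisfies

$$\min_{t\in\mathbb R}|1-t\lambda|=|\operatorname{Im}\lambda|/|\lambda|=\alpha .$$

Consider the residual component in the real invariant plane of $\lambda$. Whatever the weights, a cycle of dimension two multiplies its 2-norm by at least $\alpha$, which is the factor of a power step. Yet two unrestarted GMRES steps reduce the residual by any given factor on an open set of initial residuals near this plane.

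## 5 Conclusions

On undirected graphs and for almost every start, the best diagonal weights make least-squares cycles of dimension two as good as unrestarted GMRES. They also give the original GArnoldi cycle the conjugate gradient rate. Stationary hybrids, with continuous residual rules or thick restarts, gain at most the sharp factor $c_d\le4d+1$ over the power method in the worst case.

Two questions remain open. The first is whether a square-root bound is attainable when every cycle has a fixed dimension $m>2$. The second is whether comparably good diagonal weights can be chosen during the iteration, without first computing the nodes.
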